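# A Decomposition Method with the Optimal Dimension-Free Residual Rate for Continuous Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with a linear equality constraint $Ax=b$ and a continuous monotone mapping $f$, assuming that a primal-dual solution exists. We give a descent decomposition method that solves no auxiliary problem exactly and converges under these assumptions alone. Let $D$ bound the initial distance to the solution set and a freely chosen initial radius, and let $\omega$ be any concave modulus of continuity of $f$ within distance $4D$ of the starting point. From the first completed iteration on, the KKT residual after $N$ evaluations is at most an absolute constant times
$$\int_0^1\omega\Big(2^{-t\sqrt N}\frac{D}{\sqrt N}\Big)\,dt+\frac{(\|A\|+\beta)D}{N},$$
where $\beta>0$ is a free parameter. The method does not use $\omega$, $D$ or $\|A\|$. For every $\omega$, the integral is also a lower bound, up to an absolute constant, for all deterministic and randomized methods based on evaluations of $f$, provided the dimension is large relative to $N$. The term $\|A\|D/N$ is necessary for deterministic methods.

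**Keywords:** Decomposition method; Descent direction; Modulus of continuity; Global convergence; Lower complexity bound.

**AMS Subject Classification:** 90C25, 90C33, 90C60

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathcal X\to\mathbb R^n$ be continuous and monotone. Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we look for $x^*\in S$ with
$$(x-x^*)^\top f(x^*)\ge0\quad\forall x\in S,\qquad S=\{x\in\mathcal X: Ax=b\}.\tag{1}$$
Introducing a multiplier $y$ leads to the problem VI$(F,\mathcal U)$ of finding $u^*\in\mathcal U$ with
$$(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\mathcal U,\tag{2}$$
where
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathbb R^m.$$

Building on Gabay and Mercier [2], Sui and Liu [1] proposed two methods for (2). Each iteration finds the exact solution $\tilde x^k\in\mathcal X$ of the strongly monotone problem
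$$(x-\tilde x^k)^\top\{f(\tilde x^k)-A^\top[y^k-H(Ax^k-b)]+R(\tilde x^k-x^k)\}\ge0\quad\forall x\in\mathcal X,\tag{3}$$
with suitable positive definite $R$ and $H$, and then moves along a descent direction. Their main results, Theorems 3.3 and 3.4, state that the iterates are bounded and converge whenever (2) is solvable. No rate is given, and (3) generally cannot be solved with finitely many values of $f$.

This leaves a quantitative question. If $f$ is only continuous and monotone, how accurately can (2) be solved with $N$ evaluations of $F$? We measure accuracy by the KKT residual
$$r(u)=\operatorname{dist}\big(0,F(u)+N_{\mathcal U}(u)\big),$$
where $N_{\mathcal U}$ is the normal cone. It dominates both $\|Ax-b\|$ and the projection residual $\|u-P_{\mathcal U}[u-F(u)]\|$.

For Lipschitz mappings the answer is known. The extragradient method [3] has residual $O(N^{-1/2})$ [4]. Anchoring gives the optimal order $1/N$, obtained up to a logarithm in [5] and without it in [6,7].

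For $\nu$-Hölder mappings, mirror-prox and its universal version [8,9] reach $O(N^{-(1+\nu)/2})$ for the weak gap function, but that does not yield the same bound for $r$. For strong solutions, Dang and Lan [10] obtain the order $N^{-\nu/2}$. Zhang [11] recently studied Tseng's method and its accelerations for Hölder operators, including a last-iterate bound for exponents above $1/3$. We know of no earlier result that determines the optimal residual for a general modulus of continuity.

We show that the answer is governed by
$$E_\omega(N)=\int_0^1\omega\Big(2^{-t\sqrt N}\frac D{\sqrt N}\Big)\,dt.\tag{4}$$
This is the average of the modulus $\omega$ over the $\sqrt N$ dyadic scales below $D/\sqrt N$. Our results are as follows.

- A new explicit method has bounded, convergent iterates under the same assumptions on the problem as in [1] (Theorem 3.1).
- From its first completed iteration on, its residual is $O(E_\omega(N)+(\|A\|+\beta)D/N)$. This holds simultaneously for all concave local moduli $\omega$, with $D$ as in (15) (Theorem 3.2).
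- In high dimension, no method based on evaluations can improve on $E_\omega(N)$ by more than an absolute factor, and no deterministic one can improve on $\|A\|D/N$ (Theorem 4.1).

Evaluating (4) gives the following orders.

| Modulus $\omega(s)$ | Order of $E_\omega(N)$ |
|---|---|
| $Ls^\nu$, with $0<\nu\le1$ and $N\ge\nu^{-2}$ | $\nu^{-1}LD^\nu N^{-(1+\nu)/2}$ |
| $\min\{B,Ls\}$, with $1\le\kappa:=\frac{LD}{B\sqrt N}\le2^{\sqrt N}$ | $B(1+\log\kappa)N^{-1/2}$ |
| $(\log\frac1s)^{-a}$ near $0$, $a>1$ | $N^{-1/2}(\log N)^{1-a}$ |
| $(\log\frac1s)^{-1}$ near $0$ | $N^{-1/2}\log N$ |
| $(\log\frac1s)^{-a}$ near $0$, $0<a<1$ | $N^{-a/2}$ |

In the last three rows $a$ and $D$ are fixed and $N\to\infty$. Even a logarithmic modulus therefore allows a polynomial rate.

Several ingredients come from earlier work. Our inner solver is the extragradient method with a tolerance in its step test, as in universal methods [9,12]. The correction step is that of Solodov and Svaiter [13]. Geometrically increasing regularization is due to Allen-Zhu [14]; see also [15,16]. The lower bounds use resisting oracles and random rotations [17,18], and the bound involving $A$ is Nemirovsky's [19]. The sharp formula (4) rests on two further arguments: an estimate in which only the squares of the errors accumulate across scales (Lemma 3.3), and a bounded monotone mapping that is hard on many scales at once (Lemma 4.2).

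Section 2 collects the tools. Section 3 presents the method, its convergence and its rate. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

All norms are Euclidean, and $P=P_{\mathcal U}$ is the projection onto $\mathcal U$. It is nonexpansive, and $p=P[z]$ holds exactly when $z-p\in N_{\mathcal U}(p)$. Hence, for $w\in\mathcal U$,
$$(z-P[z])^\top(w-P[z])\le0,\qquad\|P[z]-w\|^2\le\|z-w\|^2-\|z-P[z]\|^2.\tag{5}$$

Let $G$ be continuous and monotone on $\mathcal U$, and put $T_G=G+N_{\mathcal U}$. For every $c$ and $\lambda>0$ there is a unique pair $(p,q)$ with
$$q\in T_G(p),\qquad p+\lambda q=c,$$
because a continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [20]. We call it the *proximal pair* of $(G,c,\lambda)$. If $(p',q')$ is the proximal pair of $(G,c',\lambda)$, monotonicity gives
$$\|p-p'\|^2+\lambda^2\|q-q'\|^2\le\|c-c'\|^2.\tag{6}$$
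If instead $(p',q')$ is the pair of $(G,c,2\lambda)$, then $(q'-q)^\top(q-2q')\ge0$. Thus $2\|q'\|^2+\|q\|^2\le3\|q\|\|q'\|$, and so
$$\|q'\|\ge\tfrac12\|q\|.\tag{7}$$

**Definition.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A mapping $g$ *has modulus* $\omega$ on a set if $\|g(x)-g(x')\|\le\omega(\|x-x'\|)$ there.

The ratio $\omega(s)/s$ is nonincreasing. Every continuous mapping $g$ on a compact set has a modulus. Indeed, for each $\sigma>0$ there is $L_\sigma\ge0$ with $\|g(x)-g(x')\|\le\sigma+L_\sigma\|x-x'\|$, and we may take $\omega(s)=\inf_\sigma(\sigma+L_\sigma s)$.

**Lemma 2.1.** Fix $D>0$ and a modulus $\omega$. On $[1,\infty)$, the function $E_\omega$ is continuous, nonincreasing and tends to zero, while $NE_\omega(N)$ is nondecreasing. For an integer $M\ge1$ and $s_j=2^{-j}D/M$,
$$\sum_{j=1}^M\omega(s_j)\le M E_\omega(M^2)\le2\sum_{j=1}^M\omega(s_j).\tag{8}$$

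**Proof.** The first three properties follow from (4). Next,
$$NE_\omega(N)=\int_0^{\sqrt N}\sqrt N\,\omega(2^{-t}D/\sqrt N)\,dt,$$
and the integrand is nondecreasing in $N$. Finally, $ME_\omega(M^2)=\int_0^M\omega(2^{-t}D/M)\,dt$. On $[j-1,j]$ this integrand lies between $\omega(s_j)$ and $2\omega(s_j)$. ∎

**Assumptions.**

- $f$ is continuous and monotone on $\mathcal X$. Consequently $F$ is continuous and monotone on $\mathcal U$.
- The solution set $\mathcal U^*$ of (2) is nonempty.
- Projections onto $\mathcal X$ are available.

An *evaluation* is the computation of $F$ at one point of $\mathcal U$. It takes one value of $f$ and one product with each of $A$ and $A^\top$.

## 3 Algorithm and global convergence

The method uses two procedures. The first approximates the point $p$ of a proximal pair.

**Procedure EG$(G,c,\lambda,h,z^0)$.** Put $\Psi(z)=\lambda G(z)+z-c$. For $\ell=4,8,16,\dots$, start from $z=P[z^0]$ and perform $12\ell$ steps
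$$\bar z=P[z-\Psi(z)/\ell],\qquad z^+=P[z-\Psi(\bar z)/\ell].\tag{9}$$
At each step check that
$$\|\Psi(\bar z)-\Psi(z)\|\le\tfrac\ell2\max\{\|\bar z-z\|,\lambda h\}.\tag{10}$$
If (10) fails, restart with the next $\ell$. Return the final point of the first complete run.

The second procedure selects a strongly monotone auxiliary problem and solves it approximately on successively smaller scales. It depends on a fixed parameter $\beta>0$.

**Procedure Trial$(u,\varepsilon,M)$.** Put $\eta=\varepsilon/200$ and $h=\eta/M$.

(a) For $\lambda=1/\beta,2/\beta,4/\beta,\dots$, compute $z_0=\mathrm{EG}(F,u,\lambda,h,u)$, until $\|u-z_0\|\le\lambda\varepsilon$.

(b) With this last $\lambda$, put $G(z)=F(z)+(z-u)/\lambda$, $\lambda_j=2^{-j}\lambda$ and $z_{-1}=z_0$. For $j=1,\dots,2M$, compute
$$z_j=\mathrm{EG}\big(G,\ z_{j-1},\ \lambda_j,\ h,\ z_{j-1}+\tfrac12(z_{j-1}-z_{j-2})\big).\tag{11}$$

(c) With $z=z_{2M}$ and $\mu=\lambda_{2M}$, return
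$$\tilde u=P[z-\mu G(z)],\qquad v=F(\tilde u)-G(z)+(z-\tilde u)/\mu.\tag{12}$$

The trial is abandoned if it would need more than $1200M^2$ evaluations. It *succeeds* if it finishes with $\|v\|\le2\varepsilon$ and
$$\|u-\tilde u\|\le2\varepsilon/\beta\quad\text{or}\quad(u-\tilde u)^\top v\ge\tfrac12\|u-\tilde u\|\|v\|.\tag{13}$$

**The proposed method**

**Step 0.** Choose $u^0=(x^0,y^0)\in\mathcal U$, $\beta>0$, $\varepsilon_0>0$ and $\gamma\in(0,2)$. Set $k=0$.

**Step 1.** Run Trial$(u^k,\varepsilon_k,M)$ for $M=1,2,4,\dots$ until one succeeds. Denote its output by $(\tilde u^k,v^k)$.

**Step 2.** If $v^k=0$, stop.

**Step 3.** Set
$$u^{k+1}=P[u^k-\gamma\alpha_kv^k],\qquad\alpha_k=\frac{\max\{0,(u^k-\tilde u^k)^\top v^k\}}{\|v^k\|^2}.\tag{14}$$
Put $\varepsilon_{k+1}=\varepsilon_k/2$, increase $k$ by one and return to Step 1.

**Remark 3.1.** By (12), $v^k\in T_F(\tilde u^k)$. Hence $r(\tilde u^k)\le\|v^k\|\le2\varepsilon_k$, and $\tilde u^k$ is a solution if the method stops. Since $\mathcal U=\mathcal X\times\mathbb R^m$, each projection step splits into a projection onto $\mathcal X$ and an explicit multiplier update.

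For the analysis, fix any number
$$D\ge\max\{\operatorname{dist}(u^0,\mathcal U^*),\ \varepsilon_0/\beta\}\tag{15}$$
and any modulus $\omega$ of $f$ on $\{x\in\mathcal X:\|x-x^0\|\le4D\}$. Choose $u^\circ\in\mathcal U^*$ with $\|u^0-u^\circ\|\le D$, and put
$$\mathcal B=\{u\in\mathcal U:\|u-u^\circ\|\le3D\},\qquad\Omega(s)=\omega(s)+(\|A\|+\beta)s.$$
Then $F$, and every mapping $G$ formed in part (b), has modulus $\Omega$ on $\mathcal B$. Moreover,
$$E_\Omega(N)\le E_\omega(N)+2(\|A\|+\beta)D/N.\tag{16}$$

We begin with the cost and accuracy of one call of EG.

**Lemma 3.1.** Let $G$ be continuous and monotone on $\mathcal U$, with modulus $\Omega$ on $\mathcal B$. Let $(p,q)$ be the proximal pair of $(G,c,\lambda)$. Put
$$\bar\ell=4+4\Omega(\lambda h)/h,\qquad\varrho^2=\|z^0-p\|^2+\tfrac14\bar\ell\lambda^2h^2,$$
and suppose that $\|p-u^\circ\|+\frac32\varrho\le3D$. Then EG$(G,c,\lambda,h,z^0)$ uses at most $48\bar\ell$ evaluations, and its output $z$ satisfies
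$$\|z-p\|^2\le e^{-12}\|z^0-p\|^2+\tfrac14\bar\ell\lambda^2h^2.\tag{17}$$

**Proof.** Write $s=\lambda h$. Since $-\Psi(p)\in N_{\mathcal U}(p)$ and $\Psi$ is strongly monotone with constant $1$, we have $\Psi(\bar z)^\top(\bar z-p)\ge\|\bar z-p\|^2$. The second inequality in (5) gives
$$\begin{aligned}\|z^+-p\|^2\le{}&\|z-p\|^2-\|z-\bar z\|^2-\|\bar z-z^+\|^2-\tfrac2\ell\|\bar z-p\|^2\\&+2\big(z-\bar z-\Psi(\bar z)/\ell\big)^\top(z^+-\bar z).\end{aligned}$$
By the first inequality in (5), the last term is at most
$$\tfrac2\ell(\Psi(z)-\Psi(\bar z))^\top(z^+-\bar z)\le\ell^{-2}\|\Psi(z)-\Psi(\bar z)\|^2+\|z^+-\bar z\|^2.$$
Since $\ell\ge4$, every step that passes (10) satisfies
$$\begin{aligned}\|z^+-p\|^2&\le\|z-p\|^2-\tfrac34\|z-\bar z\|^2-\tfrac2\ell\|\bar z-p\|^2+\tfrac14s^2\\&\le(1-1/\ell)\|z-p\|^2+\tfrac14s^2.\end{aligned}\tag{18}$$
Thus any complete run with $\ell\le\bar\ell$ satisfies (17).

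Take a power of two $\ell\ge4$ in $[\bar\ell/2,\bar\ell]$. By concavity,
$$\lambda\Omega(t)+t\le\big(1+\Omega(s)/h\big)\max\{t,s\}\le\tfrac\ell2\max\{t,s\}\qquad(t\ge0).\tag{19}$$
Consider a step of the run with this $\ell$, all earlier steps having passed (10). By (18), $\|z-p\|\le\varrho$, so $z\in\mathcal B$. Using $p=P[p-\Psi(p)/\ell]$, (19) and $s\le\varrho$, we obtain $\|\bar z-p\|\le\frac32\varrho$. Hence $\bar z\in\mathcal B$, and (19) implies (10).

The procedure therefore ends no later than this run. It uses at most $24(4+8+\dots+\ell)\le48\bar\ell$ evaluations. ∎

In the next three lemmas we consider Trial$(u,\varepsilon,M)$ under the conditions
$$u\in\mathcal U,\qquad\|u-u^\circ\|\le D,\qquad\varepsilon\le\beta D,\qquad E_\Omega(M^2)\le\eta.\tag{20}$$
We first ignore the limit on evaluations, and show in Lemma 3.4 that it is respected. By (8),
$$\sum_{j=1}^M\Omega(s_j)\le M\eta,\qquad s_j=2^{-j}D/M.\tag{21}$$

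**Lemma 3.2.** Under (20), part (a) ends after at most $M$ calls, and Lemma 3.1 applies to each of them. The last $\lambda$ and the proximal pair $(p,q)$ of $(F,u,\lambda)$ satisfy
$$\lambda\varepsilon\le3D,\qquad\|q\|\le1.02\,\varepsilon,\qquad\text{and}\quad\|q\|\ge0.49\,\varepsilon\ \text{ if }\lambda>1/\beta.\tag{22}$$
The numbers $\bar\ell$ associated with the calls in parts (a) and (b) are each at most $8M^2$, and their sum is at most $24M^2$.

**Proof.** The first value of $\lambda$ satisfies $\lambda\varepsilon\le D$. Consider a call in part (a) with $\lambda\varepsilon\le3D$, and let $(p,q)$ be its pair. Then $\lambda h\le s_1$, so (21) gives $\bar\ell\le4+4M^2\le8M^2$.

Comparing with the pair $(u^\circ,0)$ in (6) gives $\|p-u^\circ\|\le D$ and $\|u-p\|=\lambda\|q\|\le D$. Thus $\varrho\le D+2\lambda\eta\le1.03D$, and Lemma 3.1 applies. It yields
$$\|(u-z_0)/\lambda-q\|\le e^{-6}\|q\|+0.01\,\varepsilon.$$
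If the test in (a) is passed, this gives $\|q\|\le1.02\varepsilon$. If it fails, then $\|q\|\ge0.98\varepsilon$, and the next value satisfies $2\lambda\varepsilon\le2D/0.98\le3D$. By induction, $\lambda\varepsilon\le3D$ in every call, so part (a) ends. The last claim of (22) follows from (7).

By (21), $\beta D/(2M)\le\Omega(s_1)\le M\varepsilon/200$. A call with $\lambda=2^i/\beta$ therefore has
$$2^i\le3\beta D/\varepsilon\le0.03M^2<2^M.$$
So there are at most $M$ calls.

In each of parts (a) and (b), the arguments of $\Omega$ in the definition of $\bar\ell$ form a dyadic progression bounded by $s_1$. By (21), the corresponding values of $\Omega$ sum to at most $M\eta$ in (a) and at most $2M\eta$ in (b). Hence each $\bar\ell\le8M^2$, and $\sum\bar\ell\le12M+12M\eta/h\le24M^2$. ∎

For $1\le j\le2M$, let $(p_j,q_j)$ be the proximal pair of $(G,z_{j-1},\lambda_j)$. Put $(p_0,q_0)=(p,0)$, so that $q_0\in T_G(p_0)$ as well. Define the scaled errors
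$$e_j=(z_j-p_j)/\lambda_j,\qquad0\le j\le2M.$$

**Lemma 3.3.** Under (20), Lemma 3.1 applies to every call in part (b), and for $0\le j\le2M$,
$$\|q_j\|\le8\eta,\qquad\|e_j\|\le3\eta,\qquad\|p_j-p\|\le14\lambda\eta.\tag{23}$$

**Proof.** Let $\bar\ell_j$ belong to the call that produces $z_j$, and put $\Phi_j=\|q_j\|^2+9\|e_j\|^2$. We prove by induction that
$$\Phi_j\le9\eta^2+\tfrac94h^2\sum_{i=0}^j\bar\ell_i.\tag{24}$$
By Lemma 3.2 the right side is at most $63\eta^2$, which gives the first two bounds in (23). For $j=0$, (24) follows from (17) and $e^{-6}\|q\|\le\eta$.

Let $j\ge1$ and $\Delta=\|q_j-q_{j-1}\|$. The definitions give
$$p_j-p_{j-1}=\lambda_j(2e_{j-1}-q_j).\tag{25}$$
Monotonicity of $T_G$ implies $(q_j-q_{j-1})^\top(2e_{j-1}-q_j)\ge0$. Therefore
$$\|q_j\|^2\le\|q_{j-1}\|^2-\Delta^2+4\Delta\|e_{j-1}\|\le\|q_{j-1}\|^2-\tfrac12\Delta^2+8\|e_{j-1}\|^2.\tag{26}$$
In particular $\|q_j\|^2\le\Phi_{j-1}$, so $\|q_j\|\le8\eta$. Summing (25) gives the third bound in (23).

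For $j\ge2$ we have $z_{j-1}-z_{j-2}=2\lambda_j(e_{j-1}-q_{j-1})$. The starting point in (11) thus differs from $p_j$ by $\lambda_j(q_j-q_{j-1}+e_{j-1})$. For $j=1$ the difference is $\lambda_1(q_1-q_0)$. In both cases its norm is at most
$$\lambda_j(\Delta+\|e_{j-1}\|)\le19\lambda_j\eta.$$
It follows that $\varrho\le21\lambda_j\eta$, and
$$\|p_j-u^\circ\|+\tfrac32\varrho\le D+30\lambda\eta\le3D.$$
So Lemma 3.1 applies, and
$$\|e_j\|^2\le2e^{-12}\big(\Delta^2+\|e_{j-1}\|^2\big)+\tfrac14\bar\ell_jh^2.$$
Add nine times this inequality to (26). Since $18e^{-12}\le\frac12$, we obtain $\Phi_j\le\Phi_{j-1}+\frac94\bar\ell_jh^2$. This proves (24). ∎

**Lemma 3.4.** Under (20), the trial succeeds.

**Proof.** By Lemmas 3.1–3.3, it needs at most $48\cdot24M^2+2\le1200M^2$ evaluations.

We have $\mu\eta\le4^{-M}D\le s_M$, and (21) gives $\Omega(s_M)\le\eta$. Hence $\Omega(t\mu\eta)\le t\eta$ for $t\ge1$. Since
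$$p_{2M}=P[p_{2M}-\mu G(p_{2M})+\mu q_{2M}],$$
it follows from (12) and (23) that $\|\tilde u-p_{2M}\|\le(3+3+8)\mu\eta$. Thus $\tilde u\in\mathcal B$ and $\|\tilde u-z\|\le17\mu\eta$. Consequently
$$w:=v+(\tilde u-u)/\lambda=G(\tilde u)-G(z)+(z-\tilde u)/\mu$$
satisfies $\|w\|\le34\eta=0.17\varepsilon$.

The pair $(\tilde u,v)$ is the proximal pair of $(F,u+\lambda w,\lambda)$. Put $a=(u-\tilde u)/\lambda$, so that $v=a+w$. By (6),
$$\|v-q\|\le0.17\varepsilon,\qquad\|a-q\|\le0.17\varepsilon.$$
By (22), both $\|v\|$ and $\|a\|$ are at most $2\varepsilon$. If $\lambda=1/\beta$, the first alternative in (13) holds. Otherwise $\|a\|\ge0.32\varepsilon$, so $\|w\|^2\le\frac34\|a\|^2$ and
$$2a^\top v=\|v\|^2+\|a\|^2-\|w\|^2\ge\|v\|^2+\tfrac14\|a\|^2\ge\|a\|\|v\|.$$
This is the second alternative. ∎

We can now prove global convergence and the rate.

**Theorem 3.1.** Suppose that $f$ is continuous and monotone on $\mathcal X$ and that $\mathcal U^*\ne\emptyset$. For any choice in Step 0, each iteration takes finitely many evaluations. Either the method stops at a solution, or the following hold.

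(1) For every $u^*\in\mathcal U^*$, the sequence $\|u^k-u^*\|$ is nonincreasing. In particular, $\{u^k\}$ is bounded.

(2) The sequences $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same point of $\mathcal U^*$.

**Proof.** Suppose iteration $k$ is completed. Monotonicity of $T_F$ gives $(\tilde u^k-u^*)^\top v^k\ge0$, so (14) yields
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)\alpha_k^2\|v^k\|^2.\tag{27}$$
Hence every iterate satisfies $\|u^k-u^\circ\|\le D$. Since $E_\Omega(M^2)\to0$, Lemma 3.4 shows that Step 1 always ends. This proves the first assertion and (1).

By (27), $\alpha_k\|v^k\|\to0$. By (13),
$$\|u^k-\tilde u^k\|\le2\max\{\varepsilon_k/\beta,\ \alpha_k\|v^k\|\}\to0.$$
Also $v^k\to0$, and $(u-\tilde u^k)^\top(F(\tilde u^k)-v^k)\ge0$ for all $u\in\mathcal U$. By continuity, any cluster point of $\{u^k\}$ solves (2). Applying (1) to that point proves convergence of both sequences. ∎

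**Theorem 3.2.** Under the assumptions of Theorem 3.1, let $D$ satisfy (15), and let $\omega$ be any modulus of $f$ on $\{x\in\mathcal X:\|x-x^0\|\le4D\}$. Let $N_k$ be the least real $N\ge1$ with $E_\Omega(N)\le\varepsilon_k/200$.

(1) The point $\tilde u^k$ satisfies $r(\tilde u^k)\le2\varepsilon_k$ and is obtained within $12800N_k$ evaluations in total.

(2) Suppose $\tilde u^0$ has been obtained within $N$ evaluations, and let $\tilde u^k$ be the latest predictor obtained by then. Then, with an absolute constant $C$,
$$r(\tilde u^k)\le C\Big(E_\omega(N)+\frac{(\|A\|+\beta)D}N\Big).\tag{28}$$

**Proof.** We have $E_\Omega(1)\ge\beta D/2\ge\varepsilon_0/2$. Hence $N_k>1$ and $E_\Omega(N_k)=\varepsilon_k/200$. Since $NE_\Omega(N)$ is nondecreasing, $N_{k+1}\ge2N_k$.

By Lemma 3.4, the last trial of iteration $k$ has $M^2\le4N_k$. That iteration therefore uses at most $\frac43\cdot1200\cdot4N_k=6400N_k$ evaluations. Summing over the iterations proves (1).

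If the method has stopped, (28) is trivial. Otherwise $N\le12800N_{k+1}$, and Lemma 2.1 gives
$$E_\Omega(N)\ge\frac{E_\Omega(N_{k+1})}{12800}=\frac{\varepsilon_k}{400\cdot12800}.$$
Combining this with (1) and (16) proves (28). ∎

**Remark 3.2.** If $A\ne0$, the choice $\beta=\max_{i,j}|A_{ij}|$ gives $\beta\le\|A\|$, so $\beta$ can be dropped from (28).

## 4 Optimality of the rate

In this section a *method* starts at $u^0=0$, knows $\mathcal X$, makes $N\ge1$ adaptive evaluations of $F$, and returns a point of $\mathcal U$. Its other computations are unrestricted.

We first construct a hard mapping on $\mathbb R^d$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. For $z\in\mathbb R^d$ put
$$\sigma_0(z)=0,\qquad\sigma_i(z)=\max\{0,z_1,\dots,z_i\},\qquad\Lambda_i(z)=\sigma_i(z)-\sigma_{i-1}(z).$$
Thus $\Lambda(z)\ge0$ and $\mathbf 1^\top\Lambda(z)=\sigma_d(z)$.

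**Lemma 4.1.** Let $t>0$, $w=\Lambda(\theta\mathbf 1-x/t)$ and $w'=\Lambda(\theta'\mathbf 1-x'/t)$. Then
$$-(x-x')^\top(w-w')\ge\tfrac t2\big(\|w-w'\|^2-(\theta-\theta')^2\big).\tag{29}$$

**Proof.** Let $z,z'$ be the two arguments of $\Lambda$, and write $\sigma,\sigma'\in\mathbb R^d$ for their running maxima. We have $\sigma-z\ge0$ and $w^\top(\sigma-z)=0$, and likewise for the primed vectors. The entries of $\sigma-\sigma'$ are the partial sums of those of $w-w'$. With $\xi=\mathbf 1^\top(w-w')$, it follows that
$$(w-w')^\top(z-z')\ge(w-w')^\top(\sigma-\sigma')=\tfrac12\|w-w'\|^2+\tfrac12\xi^2.$$
The left side equals $(\theta-\theta')\xi-(x-x')^\top(w-w')/t$. Now use $(\theta-\theta')\xi\le\frac12(\theta-\theta')^2+\frac12\xi^2$. ∎

Call $x\in\mathbb R^d$ *$k$-admissible* if $x_k\ge0$ and $x_i\ge x_k$ for all $i>k$. Call $g:\mathbb R^d\to\mathbb R^d$ a *chain* if, for every $k$, its restriction to the $k$-admissible vectors depends only on $x_1,\dots,x_k$ and satisfies $g_i(x)=0$ for $i>k$.

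**Lemma 4.2.** Let $t_1,\dots,t_J>0$ with $t_{j+1}=t_j/2$. There is a chain $V:\mathbb R^d\to\mathbb R^d_+$ such that:

(i) $-V$ is monotone, $V$ is $(8/t_J)$-Lipschitz, and $\|V\|\le8$;

(ii) $V(x)=0$ for $x\ge2t_1\mathbf 1$;

(iii) if $x_d\le t_J/2$ and $\|V(x)\|\le2$, then $\mathbf 1^\top V(x)\ge J$.

**Proof.** For $j=1,\dots,J$, define successively
$$\theta_j=\max\Big\{0,\ 2-\tfrac14\Big\|\sum_{l<j}w^l\Big\|\Big\},\qquad w^j=\Lambda(\theta_j\mathbf 1-x/t_j),$$
and put $W(x)=\sum_jw^j$. The role of $\theta_j$ is to switch off the scale $t_j$ once the larger scales have produced a long vector.

*Monotonicity.* Let $\Delta$ denote the difference of values at two points. Then
$$\sqrt{t_j}\,|\Delta\theta_j|\le\tfrac14\sum_{l<j}2^{-(j-l)/2}\sqrt{t_l}\,\|\Delta w^l\|.$$
Since $\big(\frac14\sum_{i\ge1}2^{-i/2}\big)^2<\frac12$, Young's convolution inequality gives
$$\sum_jt_j(\Delta\theta_j)^2\le\tfrac12\sum_jt_j\|\Delta w^j\|^2.$$
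Sum (29) over $j$ and apply the Cauchy–Schwarz inequality with $\sum_j1/t_j\le2/t_J$. This gives
$$-(\Delta x)^\top\Delta W\ge\tfrac14\sum_jt_j\|\Delta w^j\|^2\ge\tfrac{t_J}8\|\Delta W\|^2.\tag{30}$$

Clearly $W(x)=0$ for $x\ge2t_1\mathbf 1$. For $x\ge0$ we have $\|w^j\|\le\theta_j$. The numbers $n_j=\|\sum_{l\le j}w^l\|$ then satisfy $n_j\le\frac34n_{j-1}+2$ as long as $n_{j-1}<8$. By induction,
$$\|W(x)\|<8\qquad(x\ge0).\tag{31}$$

*Truncation.* Define $V(x)=v$ by
$$v=W(x+\tau v),\qquad\|v\|\le8,\qquad\tau\ge0,\qquad\tau(8-\|v\|)=0.\tag{32}$$
To see that (32) is solvable, fix $\tau\ge0$. The mapping $v\mapsto v-W(x+\tau v)$ is continuous and strongly monotone with constant $1$. It therefore has a unique zero $v(\tau)$, which depends continuously on $\tau$. Comparison with the zero $2t_1\mathbf 1$ of $W$ in (30) gives $\tau\|v(\tau)\|\le\|x-2t_1\mathbf 1\|$. Hence either $\|v(0)\|\le8$, or $\|v(\tau)\|=8$ for some $\tau>0$.

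In (32), the vector $\tau v$ is normal at $v$ to the ball of radius $8$. Solutions at $x$ and $x'$ thus satisfy $(\tau v-\tau'v')^\top(v-v')\ge0$, and (30) gives
$$-(x-x')^\top(v-v')\ge\tfrac{t_J}8\|v-v'\|^2.$$
So $V$ is well defined and satisfies (i). Property (ii) is inherited from $W$.

If $\|V(x)\|\le2$, then $V(x)=W(x)$. All $w^j$ are nonnegative, so every $\theta_j\ge\frac32$. If also $x_d\le t_J/2$, then $\mathbf 1^\top w^j\ge\theta_j-x_d/t_j\ge1$. This proves (iii).

*The chain property.* The value $W(x)$ depends only on the running minima $\min_{l\le i}x_l$. Its $i$-th entry vanishes when the running minimum does not change at $i$.

Let $x$ be $k$-admissible, let $(v,\tau)$ satisfy (32), and put $\hat x=x+\tau v$. Then $\hat x_i\ge x_k\ge0$ for $i\ge k$. We claim that
$$\min_{l\le k}\hat x_l\le x_k.$$
This is clear if $\tau=0$. If $\tau>0$, then $\|W(\hat x)\|=8$, so by (31) $\hat x$ has a negative entry, whose index must be less than $k$.

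The running minimum of $\hat x$ is therefore constant from index $k$ on, and $v_i=0$ for $i>k$. It also stays the same if $x_{k+1},\dots,x_d$ are replaced by other numbers at least $x_k$. The same pair $(v,\tau)$ then still solves (32), so $V$ is a chain. ∎

We next combine these mappings to fit a prescribed modulus.

**Lemma 4.3.** Let $\omega\not\equiv0$ be a modulus, $D>0$, $M\ge1$ an integer, $d=M^2$ and $s_j=2^{-j}D/M$. There is a monotone chain $g$ with modulus $\omega$ on $\mathbb R^d$ such that $g(x)=0$ for $x\ge(D/M)\mathbf 1$ and
$$\|g(x)\|\ge E_\omega(M^2)/864\qquad\text{whenever }x_d\le s_M/2.\tag{33}$$

**Proof.** Divide $\{1,\dots,M\}$ into consecutive blocks as follows. A block $I$ starting at $i$ has weight $h_I=\omega(s_i)/2$ and contains all $j\in\{i,\dots,M\}$ with $\omega(s_j)>h_I$. Thus $h_I<\omega(s_j)\le2h_I$ for $j\in I$, and the weights at least halve from one block to the next. Let $t_I=\min_{j\in I}s_j$.

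Let $\mathcal K$ consist of the first block and all blocks with at least three elements. If $I'\in\mathcal K$ starts at $i'$ and comes after $I$, then
$$\frac{h_{I'}}{t_{I'}}\ge\frac{2\omega(s_{i'})}{s_{i'}}\ge\frac{2\omega(t_I)}{t_I}\ge\frac{2h_I}{t_I}.\tag{34}$$
The omitted blocks have $\sum|I|h_I$ at most twice the first weight. Hence
$$\sum_{j=1}^M\omega(s_j)\le6\sum_{I\in\mathcal K}|I|h_I.\tag{35}$$

Let $V_I$ be given by Lemma 4.2 for the scales $(s_j)_{j\in I}$. Put
$$Y=\sum_{I\in\mathcal K}h_IV_I,\qquad g=-Y/48.$$
Then $g$ is a monotone chain and vanishes for $x\ge2s_1\mathbf 1=(D/M)\mathbf 1$. For $s=\|x-x'\|>0$, summing over $I\in\mathcal K$,
$$\|Y(x)-Y(x')\|\le16\sum_{t_I\le s}h_I+8s\sum_{t_I>s}\frac{h_I}{t_I}.$$
The first sum is at most twice its first term, hence at most $2\omega(s)$. By (34), the second is at most twice its last term, hence at most $2\omega(s)/s$. So $g$ has modulus $\omega$.

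Now let $x_d\le s_M/2$ and $\rho=\|Y(x)\|$. Nonnegativity gives $h_I\|V_I(x)\|\le\rho$. By Lemma 4.2(iii), each $I\in\mathcal K$ has either $h_I\le\rho/2$ or $\mathbf 1^\top V_I(x)\ge|I|$. Therefore
$$\sum_{I\in\mathcal K}|I|h_I\le\tfrac12M\rho+\mathbf 1^\top Y(x)\le\tfrac32M\rho.$$
Together with (35) and (8), this gives $E_\omega(M^2)\le18\rho$, which is (33). ∎

**Theorem 4.1.** There is an absolute constant $c>0$ such that the following hold for every modulus $\omega$, every $D>0$ and every $N\ge1$. All instances below satisfy $\operatorname{dist}(0,\mathcal U^*)\le D$, and $u$ denotes the output of the method.

(1) Let $\dim\ker A\ge5N+1$, $b=0$ and $\mathcal X=\mathbb R^n$. For every deterministic method, even one that knows $A$, there is a monotone $f$ with modulus $\omega$ for which $r(u)\ge cE_\omega(N)$.

(2) Let $\dim\ker A$ be sufficiently large in terms of $N$, and let $\Pi$ be the orthogonal projection onto $\ker A$. Take $b=0$ and $\mathcal X=\{x:\|\Pi x\|\le2D\}$. For every randomized method there is a monotone $f$ with modulus $\omega$ for which $r(u)\ge cE_\omega(N)$ with probability at least $1/2$.

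(3) Let $a\ge0$. For every deterministic method there is an instance with $f=0$, $\mathcal X=\mathbb R^{2N+2}$ and $\|A\|\le a$ for which $r(u)\ge aD/(2N+2)$.

**Proof.** In (1) and (2) we may assume $\omega\not\equiv0$. Take $M=\lfloor\sqrt N\rfloor+1$, so that $N+1\le d=M^2\le4N$. By Lemma 2.1, $E_\omega(M^2)\ge E_\omega(N)/4$. Let $g$ be given by Lemma 4.3, and consider
$$f(x)=Ug(U^\top x+\zeta),$$
where $\zeta\ge0$ and $U$ has orthonormal columns $U_1,\dots,U_d\in\ker A$. This $f$ is monotone and has modulus $\omega$. The point $x^*=(D/M)U\mathbf 1$ has norm $D$ and satisfies $f(x^*)=0$, so $(x^*,0)\in\mathcal U^*$. Denote the primal parts of the queries by $x^1,\dots,x^N$, and that of the output by $x^{N+1}$.

(1) Take $\zeta=0$. After $x^k$ is announced, choose $U_k$ orthogonal to $x^1,\dots,x^k$ and to the earlier columns. Choose any remaining columns orthogonal to all $N+1$ points. The assumption on $\ker A$ leaves enough room.

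The entries of $U^\top x^k$ from index $k$ on are zero. By the chain property, $f(x^k)$ is determined by the columns already chosen, so all answers are consistent with the final $f$. Since $f(x)\perp A^\top y$, we have $r(u)\ge\|f(x^{N+1})\|$, and (33) applies.

(2) Put $\delta=s_M/(4d+2)$ and $\zeta_i=2i\delta$, and choose $U$ uniformly at random. Fix the random choices of the method.

Consider a simulated run in which the $k$-th answer is modified in two ways. The arguments of $g$ after the $k$-th are replaced by the $k$-th, and the entries of its value after the $k$-th are set to zero. In this run $x^k$ depends only on $U_1,\dots,U_{k-1}$. Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $\dim\ker A-d$. Chebyshev's inequality and a union bound give
$$\Pr\big\{|U_i^\top x^k|>\delta\text{ for some }k\le N+1,\ i\ge k\big\}\le\frac{4D^2d^2}{\delta^2(\dim\ker A-d)}.$$
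Since $D/\delta$ depends only on $N$, this is at most $1/2$ in sufficiently large dimension.

Outside this event, each $U^\top x^k+\zeta$ is $k$-admissible, so the true and simulated runs coincide. The last entry of $U^\top x^{N+1}+\zeta$ is then at most $(2d+1)\delta=s_M/2$, and (33) applies at the output. By averaging, some fixed $U$ has this property with probability at least $1/2$ over the choices of the method.

It remains to account for the normal cone. Write $x=x^{N+1}$. Projecting onto $\ker A$ gives $r(u)\ge\|f(x)+\tau\Pi x\|$ for some $\tau\ge0$, where $\tau=0$ unless $\|\Pi x\|=2D$. Monotonicity and $f(x)=f(\Pi x)$ give $f(x)^\top(\Pi x-x^*)\ge0$. Hence
$$3D\,r(u)\ge\tau(\Pi x)^\top(\Pi x-x^*)\ge\tau D\|\Pi x\|.$$
It follows that $\|f(x)\|\le4r(u)$, which proves (2).

(3) This is the classical bound of [19]; we include the argument for our model. Let $d=N+1$, and define $B\in\mathbb R^{d\times d}$ by $(Bz)_i=z_i-z_{i-1}$, with $z_0=0$. Put
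$$A=\tfrac a2QBU^\top,\qquad b=\frac{aD}{2\sqrt d}\,Q_1,$$
where $U$ and $Q$ each have $d$ orthonormal columns in $\mathbb R^{2d}$. Then $\|A\|\le a$, and $(DU\mathbf 1/\sqrt d,\,0)$ is a solution.

When the $k$-th point $(x^k,y^k)$ is announced, choose $U_k$ orthogonal to $x^1,\dots,x^k$ and $Q_k$ orthogonal to $y^1,\dots,y^k$. Each answer then involves only columns already chosen. At the output, $U_d^\top x=0$, so the entries of $Q^\top(Ax-b)$ sum to $-aD/(2\sqrt d)$. Thus $\|Ax-b\|\ge aD/(2d)$. ∎

**Corollary 4.1.** Fix a modulus $\omega\not\equiv0$, $D>0$ and $a\ge0$. Consider all problems (2), in all dimensions, with $0\in\mathcal X$, $f$ monotone with modulus $\omega$, $\|A\|\le a$ and $\operatorname{dist}(0,\mathcal U^*)\le D$. For every $N$ above an absolute constant, the least worst-case residual of a deterministic method with $N$ evaluations lies between two absolute positive multiples of
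$$E_\omega(N)+aD/N.$$

**Proof.** The lower bound follows from Theorem 4.1(1) and (3). For the upper bound, let $N\ge10^8$, and run the proposed method with
$$\varepsilon_0=10^8\big(E_\omega(N)+aD/N\big),\qquad\beta=\varepsilon_0/D.$$
By Lemma 2.1 and (16),
$$E_\Omega(N/12800)\le12800\cdot4\cdot10^{-8}\varepsilon_0\le\varepsilon_0/200.$$
By Theorem 3.2(1), the method obtains $\tilde u^0$ with $r(\tilde u^0)\le2\varepsilon_0$ within $N$ evaluations. ∎

## 5 Conclusions

For a continuous monotone mapping with a primal-dual solution, the convergence stated in [1] can be achieved by an explicit descent method, without solving (3). The same method adapts to every concave modulus of continuity. Together with the lower bounds, this identifies $E_\omega(N)+\|A\|D/N$ as the optimal dimension-free KKT residual of deterministic methods, and randomization cannot improve the first term.

The upper bounds concern the new method and make no claim about the two methods of [1]. The lower bounds require the dimension to grow with $N$, and they do not apply to methods that receive exact solutions of (3). We have not optimized the constants or tested the method numerically.

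## References

[1] Sui Q., Liu J., Improved decomposition methods for solving a class of variational inequalities. *Advanced Modeling and Optimization*, **13(3)** (2011).

[2] Gabay D., Mercier B., A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Computers and Mathematics with Applications*, **2** (1976) 17-40.

[3] Korpelevich G.M., The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, **12** (1976) 747-756.

[4] Cai Y., Oikonomou A., Zheng W., Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS* (2022).

[5] Diakonikolas J., Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT* (2020).

[6] Yoon T., Ryu E.K., Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML* (2021).

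[7] Cai Y., Oikonomou A., Zheng W., Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML* (2024).

[8] Nemirovski A., Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, **15** (2004) 229-251.

[9] Stonyakin F., Gasnikov A., Dvurechensky P., Titov A., Alkousa M., Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. *Journal of Optimization Theory and Applications*, **194** (2022) 988-1013.

[10] Dang C.D., Lan G., On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, **60** (2015) 277-310.

[11] Zhang Y., Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. arXiv:2606.22392 (2026).

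[12] Nesterov Yu., Universal gradient methods for convex optimization problems. *Mathematical Programming*, **152** (2015) 381-404.

[13] Solodov M.V., Svaiter B.F., A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, **6** (1999) 59-70.

[14] Allen-Zhu Z., How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS* (2018).

[15] Chen L., Luo L., Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, **25** (2024).

[16] Lan G., Ouyang Y., Zhang Z., Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023).

[17] Nemirovsky A.S., Yudin D.B., *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Carmon Y., Duchi J.C., Hinder O., Sidford A., Lower bounds for finding stationary points I. *Mathematical Programming*, **184** (2020) 71-120.

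[19] Nemirovsky A.S., Information-based complexity of linear operator equations. *Journal of Complexity*, **8** (1992) 153-175.

[20] Facchinei F., Pang J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
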